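\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\ST}{\mathscr T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Continuous-time risk-aware optimal switching without convexity, sensitivity or continuity of the risk mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal switching in continuous time under a general filtration. The risk mapping is time consistent at stopping times, normalised, monotone and translation invariant, and has c\`adl\`ag risk processes; it need not be convex, strictly monotone, dominated or continuous. Running costs accrue at a bounded rate, and switching costs are bounded, bounded away from zero, Lipschitz in time and satisfy the triangle inequality. We prove that the associated reflected backward system always has a solution, with nonlinear local martingales. If the switching costs are scaled by $\lambda>0$ then, for all but countably many $\lambda$, the dynamic programming equations have a unique solution, whose initial value is the optimal risk and the limit of the discrete-time values. Neither the localisation nor the exceptional values can be removed. The main tool is a necessary and sufficient condition for a nonlinear submartingale to have a continuous compensator, proved by randomised switching between discrete Doob decompositions.

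\medskip
\noindent\textbf{MSC2020 Classification:} 60G40, 60H10, 91G70, 93E20.

\noindent\textbf{JEL Classification:} C61, D81.
\end{abstract}

\section{Introduction}

\subsection{Optimal switching in continuous time}

An operator who can run a plant in several modes pays a running cost in each, and a further cost at each change of mode. Martyr, Moriarty and Perninge \cite{MMP} solved this problem in discrete time for a risk-aware operator whose information is an arbitrary filtration. They required only three properties of the conditional risk mappings: normalisation, conditional translation invariance and monotonicity. The value is then the unique solution of a system of reflected backward stochastic difference equations.

In continuous time, the corresponding systems of reflected backward stochastic differential equations (RBSDEs) have been solved when risk is itself measured by a backward equation with a regular driver \cite{HZ,HT,Top}. This excludes even worst-case evaluation, which is neither strictly monotone nor continuous under bounded almost sure convergence. We ask how much of the theorem of \cite{MMP} survives in continuous time under its own three axioms.

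We answer this for mappings which are time consistent at stopping times and have c\`adl\`ag risk processes. Running costs have bounded rate, and switching costs are uniformly positive and Lipschitz and satisfy the triangle inequality (Assumption~\ref{ass}). Existence survives, once martingales are replaced by local martingales (Theorem~\ref{thm:rbsde}). Uniqueness survives generically: the dynamic programming equations have one solution for all but countably many scalings of the switching costs (Theorem~\ref{thm:dp}). For continuous risk mappings the same holds for the first component of the RBSDE. Both qualifications are necessary, and the second is needed even for a convex, continuous and strictly monotone risk mapping.

\subsection{Setup and related work}

Fix a horizon $0<T<\infty$, a probability space $(\Omega,\mathcal F,\PP)$ and a filtration $\mathbb G=\{\G_t\}_{t\in[0,T]}$ satisfying the usual conditions. Given a risk mapping $\rho$ and a $\rho$-submartingale $X$, the central difficulty is to find an increasing process $A$ for which $X-A$ is a $\rho$-martingale. In discrete time $A$ is explicit. Under the linear expectation one passes to continuous time by weak compactness \cite{Rao} or by convex combinations \cite{BSV}, but neither operation preserves $\rho$-martingales.

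The nonlinear Doob--Meyer theorems therefore assume more. Peng \cite{Peng} treats $g$-expectations. Coquet, Hu, M\'emin and Peng \cite{CHMP} treat strictly monotone mappings whose increments are dominated by a $g$-expectation. Their condition is relaxed in \cite{HMPY,Z23,ZL} and carried to general filtrations in \cite{Cohen}. Mappings which can be linearised by a change of measure are treated in \cite{BPT}, and a class of convex mappings in \cite{Z25}.

Theorem~\ref{thm:DM} needs none of these hypotheses. It states that a local $\rho$-submartingale has a continuous compensator, in the local sense, exactly when subtracting some continuous increasing process makes it a local $\rho$-supermartingale. For continuous $X$ this is automatic under a weak, one-sided form of strict monotonicity. Unlike several of the cited theorems, it is restricted to continuous compensators and locally bounded processes.

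The proof replaces convex combinations by switching, which does preserve $\rho$-martingales. A strategy which follows the largest of several discrete compensators tracks their maximum, but incurs an error at each switch. We control the number of switches by randomly perturbing the compensators. This is the ``follow the perturbed leader'' rule of Hannan \cite{Han} and Kalai and Vempala \cite{KV}, used here with perturbations of different sizes. The switching problem is then treated by Perron's method and an inequality of Lewy--Stampacchia type \cite{LS}. Generic uniqueness comes from monotonicity in a parameter, as in the level-set approach to moving fronts \cite{BSS}.

Section~\ref{sec:DM} proves the decomposition and Section~\ref{sec:switch} solves the switching problem. Sections~\ref{sec:ex1} and~\ref{sec:ex2} give the two examples, and elementary facts about risk mappings are collected in the appendix.

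\section{Doob--Meyer decomposition under general risk mappings}\label{sec:DM}

We use the following notation.
\begin{itemize}
\item $\ST$ is the set of stopping times with values in $[0,T]$, and $L^\infty_\tau$ is the space of essentially bounded $\G_\tau$-measurable random variables.
\item A \emph{system} is a family $X=\{X_\tau\}_{\tau\in\ST}$ with $X_\tau$ $\G_\tau$-measurable and $X_\sigma=X_\tau$ on $\{\sigma=\tau\}$. Every c\`adl\`ag adapted process defines one. The stopped system is $X^\theta_\tau=X_{\tau\wedge\theta}$, and $X$ is bounded if $\sup_\tau\|X_\tau\|_\infty<\infty$.
\item A \emph{clock} is a continuous, adapted, non-decreasing real process starting from $0$. We write $dA\le d\Lambda$ when $\Lambda-A$ is a clock.
\item Relations between random variables hold almost surely.
\end{itemize}

\begin{defn}
A \emph{dynamic risk mapping} is a family $\rho_\tau\colon L^\infty_T\to L^\infty_\tau$, $\tau\in\ST$, of monotone maps such that
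\[
\rho_\tau(0)=0,\qquad \rho_\tau(Z+W)=Z+\rho_\tau(W)\quad(Z\in L^\infty_\tau),\qquad \rho_\sigma\circ\rho_\tau=\rho_\sigma\quad(\sigma\le\tau).
\]
The following properties are assumed only where stated. The mapping is
\begin{itemize}
\item \emph{regular} if each system $\{\rho_\tau(W)\}_\tau$ comes from a c\`adl\`ag adapted process;
\item \emph{continuous} if $\rho_\tau(W_n)\to\rho_\tau(W)$ a.s.\ whenever $W_n\to W$ a.s.\ and $\sup_n\|W_n\|_\infty<\infty$;
\item \emph{strongly sensitive} if $W\le Z$ and $\rho_0(W)=\rho_0(Z)$ imply $W=Z$;
\item \emph{sensitive from below} if this implication holds for $Z=0$.
\end{itemize}
\end{defn}

\begin{defn}
A bounded system $X$ is a \emph{$\rho$-submartingale} if $X_\sigma\le\rho_\sigma(X_\tau)$ for all $\sigma\le\tau$. A system $X$ is a \emph{local} $\rho$-submartingale if for each $\eps>0$ there is $\theta\in\ST$ with $\PP(\theta<T)\le\eps$ such that $X^\theta$ is a $\rho$-submartingale. Supermartingales and martingales are defined likewise.

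A clock $A$ is a \emph{compensator} of $X$ if $X-A$ is a local $\rho$-martingale. It is an \emph{$\eps$-compensator of $X$ on $[0,\theta]$} if there is a $\rho$-martingale $S$ with $|X_\tau-A_\tau-S_\tau|\le\eps$ for all $\tau\le\theta$.
\end{defn}

\begin{thm}\label{thm:DM}
Let $\rho$ be any dynamic risk mapping and $X$ a local $\rho$-submartingale.
\begin{enumerate}[(a)]
\item $X$ has a compensator if and only if $X-\Lambda$ is a local $\rho$-supermartingale for some clock $\Lambda$. The compensator $A$ can then be chosen with $dA\le d\Lambda$.
\item If $X$ is a continuous process and $\rho$ is sensitive from below, then $X$ has a compensator.
\item If $\rho$ is strongly sensitive, then $X$ has at most one compensator.
\end{enumerate}
\end{thm}

\subsection{Switching between discrete decompositions}

We begin with the discrete Doob decomposition along a suitable grid.

\begin{lem}\label{lem:disc}
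Let $X$ be a $\rho$-submartingale and $\eps>0$. Suppose either that $X-\Lambda$ is a $\rho$-supermartingale for a clock $\Lambda$, or that $X$ is a continuous process. Then $X$ has a $2\eps$-compensator $A$ on $[0,\theta]$, for some $\theta$ with $\PP(\theta<T)\le\eps$. In the first case $dA\le d\Lambda$.
\end{lem}

\begin{proof}
Put $\Phi=\Lambda$ in the first case and $\Phi=X$ in the second. Let $\tau_0=0$ and
\[
\tau_{j+1}=\inf\{t\ge\tau_j:|\Phi_t-\Phi_{\tau_j}|=\eps\}\wedge T,\qquad a_j=\rho_{\tau_j}(X_{\tau_{j+1}})-X_{\tau_j}.
\]
As $\Phi$ is continuous, we can take $\theta=\tau_N$ with $N$ so large that $\PP(\theta<T)\le\eps$. In both cases
\begin{equation}\label{eq:small}
0\le a_j\le\eps,\qquad 0\le\rho_\sigma(X_{\tau_{j+1}})-X_\sigma\le2\eps\quad(\tau_j\le\sigma\le\tau_{j+1}).
\end{equation}
In the first case the upper bounds follow from the supermartingale property and $\Lambda_{\tau_{j+1}}\le\Lambda_\sigma+\eps$, and in the second from monotonicity.

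For $t\in[\tau_j,\tau_{j+1}]$ set
\[
\phi_j(t)=\eps^{-1}\max_{\tau_j\le s\le t}|\Phi_s-\Phi_{\tau_j}|\in[0,1],\qquad A_t=A_{\tau_j}+a_j\phi_j(t),
\]
with $A_0=0$. This is a clock, and $dA\le d\Lambda$ in the first case. Let $S$ start from $X_0$ and follow the increments of $\rho_\cdot(X_{\tau_{j+1}})$ on $[\tau_j,\tau_{j+1}]$ for $j<N$. It is a $\rho$-martingale by Lemma~\ref{lem:paste}. On $\{\tau_j<T\}$ we have $S_{\tau_j}+A_{\tau_j}=X_{\tau_j}$ by induction. Hence on $\{\tau_j<T,\ \tau_j\le\sigma\le\tau_{j+1}\}$,
\[
S_\sigma+A_\sigma-X_\sigma=\rho_\sigma(X_{\tau_{j+1}})-X_\sigma-a_j(1-\phi_j(\sigma)),
\]
which lies in $[-\eps,2\eps]$ by \eqref{eq:small}.
\end{proof}

The next lemma is the key step. Its bounds do not depend on the number of compensators involved.

\begin{lem}\label{lem:track}
Let $1\le n\le p$, $L>0$ and $\theta\in\ST$. For $k=n,\dots,p$ let $A^k$ be a $4^{-k}$-compensator of a system $X$ on $[0,\theta]$, with $A^k_\theta\le L$. Then there is a stopping time $\vartheta\le\theta$ with $\PP(\vartheta<\theta)\le12L\,2^{-n/2}$ such that $\max_{n\le k\le p}A^k$ is a $3\cdot2^{-n/2}$-compensator of $X$ on $[0,\vartheta]$.
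\end{lem}

\begin{proof}
Let $S^k$ be the martingale associated with $A^k$. Put $h=4^{-p}$ and $\tau_j=\inf\{t:\sum_kA^k_t\ge jh\}\wedge\theta$. Then $\tau_N=\theta$ for some deterministic $N$, and each $A^k$ increases by at most $h$ on $[\tau_j,\tau_{j+1}]$.

\emph{The strategy:} Given constants $u_k\in[0,2^{-k}]$, put $B^k=A^k+u_k$ and let $\beta_j$ be the smallest index maximising $B^k_{\tau_j}$. Let $Z$ start from $S^{\beta_0}_0-u_{\beta_0}$ and follow the increments of $S^{\beta_j}$ on $[\tau_j,\tau_{j+1}]$ for $j<N$. By Lemma~\ref{lem:paste}, $Z$ is a $\rho$-martingale. On $[\tau_j,\tau_{j+1}]$,
\[
Z=S^{\beta_j}-u_{\beta_j}+R_j,\qquad
R_j=\sum_{r=1}^{j}\Big[\big(S^{\beta_{r-1}}_{\tau_r}-u_{\beta_{r-1}}\big)-\big(S^{\beta_r}_{\tau_r}-u_{\beta_r}\big)\Big].
\]
Suppose that $\beta_{r-1}=k$ and $\beta_r=l\ne k$. Then $B^l-B^k$ is non-positive at $\tau_{r-1}$ and non-negative at $\tau_r$, so it lies in $[0,h]$ at $\tau_r$. Since $|S^k-u_k-(X-B^k)|\le4^{-k}$, and similarly for $l$, we obtain
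\[
|R_j|\le C_j:=\sum_{r=1}^{j}3\cdot4^{-(\beta_{r-1}\wedge\beta_r)}\one_{\{\beta_{r-1}\ne\beta_r\}}.
\]
Also $-h\le B^{\beta_j}-\max_kA^k\le2^{-n}$ on $[\tau_j,\tau_{j+1}]$. On this interval, therefore,
\begin{equation}\label{eq:trackerr}
\big|Z-(X-\max\nolimits_kA^k)\big|\le4^{-n}+2^{-n}+C_j.
\end{equation}

\emph{The choice of perturbation:} Fix $\omega$, and draw the $u_k$ independently and uniformly from their intervals. For $k<p$ the sequence
\[
D_r=\max_{l>k}B^l_{\tau_r}-A^k_{\tau_r}
\]
does not depend on $u_k$. It is the difference of two non-decreasing sequences, each rising by at most $L$, so $\sum_r|D_r-D_{r-1}|\le2L$. If $\beta_r=k$ then $u_k\ge D_r$, and if $\beta_r>k$ then $u_k\le D_r$. A switch at step $r$ whose smaller index is $k$ thus forces $u_k$ to lie between $D_{r-1}$ and $D_r$. The mean number of such switches is at most $2L\,2^k$, so the mean of $C_N$ is at most
\[
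\sum_{k\ge n}3\cdot4^{-k}\cdot2L\,2^k=12L\,2^{-n}.
\]
By Fubini's theorem we can fix deterministic $u_k$ with $\EE[C_N]\le12L\,2^{-n}$.

Let $J$ be the first $j$ with $C_j>2^{-n/2}$, or $N$ if there is none. As $C_j$ is $\G_{\tau_j}$-measurable, $\vartheta=\tau_J$ is a stopping time. Markov's inequality bounds $\PP(\vartheta<\theta)$, and \eqref{eq:trackerr} for $j<J$ bounds the error on $[0,\vartheta]$.
\end{proof}

The same lemma yields compactness when no clock $\Lambda$ is given. We use Aldous's criterion \cite[Theorem 1]{Ald} in the following form. A sequence of continuous adapted processes $B^n$ with $B^n_0=0$ is tight in $C[0,T]$ if $B^n_{(\sigma_n+\delta_n)\wedge T}-B^n_{\sigma_n}\to0$ in probability for all $\sigma_n\in\ST$ and all positive constants $\delta_n\to0$.

\begin{lem}\label{lem:tight}
Let $\rho$ be sensitive from below and $X$ a continuous adapted process. If $B^n$ is an $\eps_n$-compensator of $X$ on $[0,\vartheta_n]$ and $\eps_n\to0$, then the stopped clocks $B^n_{\cdot\wedge\vartheta_n}$ are tight in $C[0,T]$.
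\end{lem}

\begin{proof}
We first show that if $D^k$ is an $\eps_k$-compensator of the zero process on $[0,T]$ and $\eps_k\to0$, then $D^k_T\to0$ in probability. Otherwise, after passing to a subsequence, $\eps_k\le4^{-k}$ and $\PP(D^k_T\ge\eta)\ge\eta$ for some $\eta\in(0,1)$. Stopping $D^k$ and its martingale, we may assume $D^k\le\eta$. The event $F=\limsup_k\{D^k_T=\eta\}$ has probability at least $\eta$.

For each $n$ choose $p$ so that $\hat D^n=\max_{n\le k\le p}D^k$ satisfies $\PP(F\cap\{\hat D^n_T<\eta\})\le2^{-n}$. Lemma~\ref{lem:track} with $L=1$ gives a stopping time $\theta_n$ such that
\[
\rho_0(-\hat D^n_{\theta_n})\ge-6\cdot2^{-n/2},\qquad \PP\big(F\cap\{\hat D^n_{\theta_n}<\eta\}\big)\le13\cdot2^{-n/2}.
\]
These probabilities are summable, so for large $n_0$ the event $F'=\bigcap_{n\ge n_0}\{\hat D^n_{\theta_n}=\eta\}$ is not null. By monotonicity $0\ge\rho_0(-\eta\one_{F'})\ge-6\cdot2^{-n/2}$ for all $n\ge n_0$, which contradicts sensitivity from below.

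Now take $\sigma_n$ and $\delta_n$ as in Aldous's criterion; we may assume $\sigma_n\le\vartheta_n$. Since $X$ is continuous, there are positive constants $\eta_n\to0$ such that, with probability tending to one, $X$ oscillates by less than $\eta_n$ on every interval of length $\delta_n$. Let
\[
\tau_n=\inf\{t\ge\sigma_n:|X_t-X_{\sigma_n}|=\eta_n\}\wedge(\sigma_n+\delta_n)\wedge\vartheta_n.
\]
By Lemma~\ref{lem:paste}, $B^n_{\cdot\wedge\tau_n}-B^n_{\cdot\wedge\sigma_n}$ is an $(\eta_n+2\eps_n)$-compensator of zero on $[0,T]$. So $B^n_{\tau_n}-B^n_{\sigma_n}\to0$ in probability. As $\tau_n=(\sigma_n+\delta_n)\wedge\vartheta_n$ with probability tending to one, the criterion applies.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:DM}]
Necessity in (a) follows on taking $\Lambda=A$.

\emph{Existence:} We prove (a) and (b) together. By Lemma~\ref{lem:paste}, compensators of $X^{\theta_q}$ along a localising sequence $\{\theta_q\}$ can be concatenated over the intervals $[\theta_{q-1},\theta_q]$. We may therefore assume that $X$ is a $\rho$-submartingale and, in case (a), that $X-\Lambda$ is a $\rho$-supermartingale.

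Lemma~\ref{lem:disc} gives $4^{-k}$-compensators $A^k$ on intervals $[0,\sigma_k]$ with $\PP(\sigma_k<T)\le4^{-k}$. By a diagonal argument, choose $p_n\ge n$ such that
\[
B^n_t:=\max_{n\le k\le p_n}A^k_t\longrightarrow\limsup_{k\to\infty}A^k_t\in[0,\infty]
\]
in probability, for each $t$ in a countable dense set. Put
\[
\theta'_n=\inf\{t:B^n_t\ge n\}\wedge\min_{n\le k\le p_n}\sigma_k.
\]
By Lemma~\ref{lem:track} with $L=n$, the clock $B^n$ is a $3\cdot2^{-n/2}$-compensator on $[0,\vartheta_n]$, where $\vartheta_n\le\theta'_n$ and $\PP(\vartheta_n<\theta'_n)\le12n\,2^{-n/2}$.

The clocks $B^n_{\cdot\wedge\vartheta_n}$ are tight in $C[0,T]$. In case (a) this holds because $dB^n\le d\Lambda$, and in case (b) by Lemma~\ref{lem:tight}. Consequently
\[
\PP(\vartheta_n<T)\le12n\,2^{-n/2}+\sum_{k\ge n}4^{-k}+\PP(B^n_{\vartheta_n}=n)\longrightarrow0,
\]
and the $B^n$ themselves are tight. They converge in probability on a dense set of times, so they converge uniformly in probability to a clock $A$, with $dA\le d\Lambda$ in case (a). Given $\eps>0$, stop at $\vartheta_n$ or when $|B^n-A|$ first reaches $\eps/2$. For large $n$ this time equals $T$ with probability at least $1-\eps$, and $A$ is an $\eps$-compensator up to it. By Lemma~\ref{lem:closed}, $A$ is a compensator.

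\emph{Uniqueness:} Let $A$ and $A'$ be compensators. Choose $\theta$, with $\PP(\theta<T)$ as small as we please, up to which both are bounded $0$-compensators. Apply Lemma~\ref{lem:track} with $A^n=A$, $A^{n+1}=A'$ and $n$ large. Lemma~\ref{lem:closed} then shows that $A\vee A'$ is a compensator. For any $\tau$ preceding a common localising time,
\[
\rho_0\big(X_\tau-A_\tau\vee A'_\tau\big)=X_0=\rho_0(X_\tau-A_\tau),
\]
so $A'_\tau\le A_\tau$ by strong sensitivity. By symmetry $A=A'$.
\end{proof}

\begin{rem}
Part (b) fails without a hypothesis on $\rho$. For the conditional essential supremum, Brownian motion is a local $\rho$-submartingale while all local $\rho$-martingales are non-increasing, so there is no compensator.

Part (a) allows $X$ to jump. For example, suppose only that $\rho_\tau(W)\le\alpha^{-1}\log\EE[e^{\alpha W}|\G_\tau]$ for some $\alpha>0$, and let $X$ be a c\`adl\`ag quasi-left-continuous $\rho$-submartingale. Then $e^{\alpha X}$ is an ordinary submartingale with continuous increasing part $B$. For $\Lambda=\alpha^{-1}\int e^{-\alpha X}dB$ the process $e^{\alpha(X-\Lambda)}$ is an ordinary martingale, so (a) applies.
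\end{rem}

\section{Risk-aware optimal switching in continuous time}\label{sec:switch}

Let $\I=\{1,\dots,m\}$, $m\ge2$, be the set of modes. In \cite{MMP}, holding mode $i$ from $s$ to $t$ and then paying $W$ has nested risk $\rho_{s,t}(g_i(s),\dots,g_i(t-1),W)$. As a function of $W$ this is monotone, translation invariant and recursive, and it lies within $\sum_r\|g_i(r)\|_\infty$ of the cost-free risk. When $g_i$ is not adapted, it cannot in general be obtained by adding an adapted cost to $W$. To allow for this effect we describe running costs by these properties.

\begin{defn}
An \emph{aggregated cost} is a family $\varrho_{\sigma,\tau}\colon L^\infty_\tau\to L^\infty_\sigma$, $\sigma\le\tau$, of monotone maps such that $\varrho_{\tau,\tau}$ is the identity,
\[
\varrho_{\sigma,\tau}(Z+W)=Z+\varrho_{\sigma,\tau}(W)\quad(Z\in L^\infty_\sigma),\qquad\varrho_{\sigma,\tau}\circ\varrho_{\tau,\theta}=\varrho_{\sigma,\theta},
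\]
and each $\varrho_{\cdot,T}(W)$ comes from a bounded c\`adl\`ag adapted process.
\end{defn}

Each mode has an aggregated cost $\varrho^i$. Put $G^i=-\varrho^i_{\cdot,T}(0)$ and $\rho^i_\sigma(W)=\varrho^i_{\sigma,T}(W)+G^i_\sigma$. Since $\varrho^i_{\tau,T}(W+G^i_\tau)=W$ for $W\in L^\infty_\tau$, we have
\begin{equation}\label{eq:rep}
\varrho^i_{\sigma,\tau}(W)=\rho^i_\sigma(W+G^i_\tau)-G^i_\sigma,
\end{equation}
and it follows that $\rho^i$ is a regular dynamic risk mapping. The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
There are a regular dynamic risk mapping $\rho$ and constants $K,c_0>0$ such that:
\begin{enumerate}[(i)]
\item $|\varrho^i_{s,t}(W)-\rho_s(W)|\le K(t-s)$ for deterministic $s\le t$ and $W\in L^\infty_t$;
\item the switching costs $c_{ij}$ are bounded adapted processes with $K$-Lipschitz paths, $c_{ii}=0$, $c_{ij}\ge c_0$ for $i\ne j$, and $c_{ik}\le c_{ij}+c_{jk}$;
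\item the terminal costs $\Gamma_i$ belong to $L^\infty_T$.
\end{enumerate}
\end{assumption}

\begin{rem}
We speak of \emph{adapted costs} when $\varrho^i_{\sigma,\tau}(W)=\rho_\sigma(\int_\sigma^\tau g_i\,ds+W)$ with $g_i$ predictable and $|g_i|\le K$. Condition (i) then holds for every regular $\rho$. It also holds on a Brownian filtration for the backward equations with drivers $|z|$ and $(z^2+\sigma_i^2)^{1/2}$, which model drift ambiguity when mode $i$ carries an unobserved Brownian cost of volatility $\sigma_i$. Some path regularity is unavoidable, since with no running costs and all $\Gamma_i=W$ the value below is $\rho_t(W)$.
\end{rem}

We multiply the switching costs by $\lambda>0$ and write
\[
\Gamma^\lambda_i=\min_j\big(\lambda c_{ij}(T)+\Gamma_j\big),\qquad\kappa=(2+\lambda)K,\qquad\gamma=\max_i\|\Gamma_i\|_\infty.
\]
A strategy starting from $(t,i)$ consists of an integer $N\ge1$, stopping times $t=\tau_0\le\dots\le\tau_N=T$ and $\G_{\tau_k}$-measurable modes $\beta_k$, $k<N$, with $\beta_{-1}=i$. Its risk $J_0$ is given by
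\[
J_N=\Gamma^\lambda_{\beta_{N-1}},\qquad J_k=\lambda c_{\beta_{k-1}\beta_k}(\tau_k)+\varrho^{\beta_k}_{\tau_k,\tau_{k+1}}(J_{k+1}),
\]
and the value is $V^i_t(\lambda)=\essinf J_0$, taken over all strategies.

\subsection{Dynamic programming equations}

On a partition $\pi=\{t_k\}$ of $[0,T]$ with mesh $|\pi|$, the equations of \cite{MMP} read
\begin{equation}\label{eq:discrete}
\hat V^{\pi,i}_T=\Gamma^\lambda_i,\qquad\hat V^{\pi,i}_{t_k}=\min_j\Big(\lambda c_{ij}(t_k)+\varrho^j_{t_k,t_{k+1}}\big(\hat V^{\pi,j}_{t_{k+1}}\big)\Big).
\end{equation}
In continuous time, let $Y=(Y^i)_{i\in\I}$ be bounded, c\`adl\`ag and adapted, and write $H^i=\min_{j\ne i}(\lambda c_{ij}+Y^j)$. The corresponding conditions are
\begin{equation}\label{eq:dp}
\begin{cases}
Y^i_T=\Gamma^\lambda_i,\quad Y^i\le H^i,\\
Y^i_\sigma\le\varrho^i_{\sigma,\tau}(Y^i_\tau)\quad\text{for all }\sigma\le\tau,\\
Y^i_\sigma=\varrho^i_{\sigma,\tau}(Y^i_\tau)\quad\text{if }Y^i\le H^i-\eps\text{ on }[\sigma,\tau)\text{ for a constant }\eps>0.
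\end{cases}
\end{equation}
Since $\rho$ need not be continuous, we cannot simply take limits in \eqref{eq:discrete}. Instead call a uniformly bounded family $Y^i_t\in L^\infty_t$ a \emph{subsolution} for $\lambda$ if, for all $i,j$ and deterministic $s\le t$,
\begin{equation}\label{eq:sub}
Y^i_T\le\Gamma_i,\qquad Y^i_t\le\lambda c_{ij}(t)+Y^j_t,\qquad Y^i_s\le\varrho^i_{s,t}(Y^i_t).
\end{equation}
The family $-\gamma-K(T-t)$ is a subsolution, and every subsolution is at most $\gamma+KT$. By monotonicity the essential supremum $\bar Y(\lambda)$ of all subsolutions is again one. It is non-decreasing in $\lambda$.

\begin{lem}\label{lem:perron}
For each $\lambda>0$, $\bar Y=\bar Y(\lambda)$ has a c\`adl\`ag version, which solves \eqref{eq:dp}. Moreover $\bar Y^i_t+G^i_t-\kappa t$ is a $\rho^i$-supermartingale.
\end{lem}

\begin{proof}
By \eqref{eq:sub}, $\bar Y_T\le\Gamma^\lambda$. By the triangle inequality, raising $\bar Y_T$ to $\Gamma^\lambda$ preserves \eqref{eq:sub}. Hence $\bar Y_T=\Gamma^\lambda$.

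Fix $i$ and $t$, and define
\[
Y^j_s=\varrho^i_{s,t}(\bar Y^i_t)-\lambda c_{ij}(s)-\kappa(t-s)\quad(s\le t),\qquad Y^j_s=\bar Y^j_s\quad(s>t).
\]
The middle condition of \eqref{eq:sub} holds by the triangle inequality. For $s\le r\le t$ we have $\varrho^j_{s,r}\ge\varrho^i_{s,r}-2K(r-s)$ and $c_{ij}(r)\le c_{ij}(s)+K(r-s)$, so that $Y^j_s\le\varrho^j_{s,r}(Y^j_r)$. As $Y^j_t\le\bar Y^j_t$, the family $Y$ is a subsolution. The inequality $Y^i_s\le\bar Y^i_s$ gives
\[
\bar Y^i_s\le\varrho^i_{s,t}(\bar Y^i_t)\le\bar Y^i_s+\kappa(t-s).
\]
By \eqref{eq:rep} and Lemma~\ref{lem:det}, $X=\bar Y^i+G^i$ has a c\`adl\`ag version which is a $\rho^i$-submartingale, and $X_t-\kappa t$ is a $\rho^i$-supermartingale.

It remains to check the last line of \eqref{eq:dp}. By recursivity we may assume $\tau\le\sigma+\eps/\kappa$. Let $\theta_t=\tau$ on $\{\sigma\le t<\tau\}$ and $\theta_t=t$ otherwise. These stopping times increase with $t$, so $\tilde X_t=\rho^i_t(X_{\theta_t})$ satisfies $\tilde X_s\le\rho^i_s(\tilde X_t)$ for $s\le t$. The two martingale inequalities for $X$ give
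\[
X_t\le\tilde X_t\le X_t+\eps\one_{\{\sigma\le t<\tau\}}.
\]
Replacing $\bar Y^i$ by $\tilde X-G^i$ therefore gives a subsolution, and maximality forces $\tilde X_t=X_t$. Thus $\rho^i_t(X_\tau)=X_t$ on $\{\sigma\le t<\tau\}$ for each $t$. By right-continuity $\rho^i_\sigma(X_\tau)=X_\sigma$.
\end{proof}

Fix a countable dense set $\mathbb D\subset[0,T]$ containing $0$ and $T$. Let $E$ be the set of $\lambda>0$ at which one of the non-decreasing functions $\lambda\mapsto\EE[\bar Y^i_t(\lambda)]$, $i\in\I$, $t\in\mathbb D$, is discontinuous. This set is countable.

\begin{thm}\label{thm:dp}
Let Assumption~\ref{ass} hold and let $\lambda>0$.
\begin{enumerate}[(a)]
\item Every solution $Y$ of \eqref{eq:dp} satisfies $\bar Y(\mu)\le Y\le\bar Y(\lambda)$ for $0<\mu<\lambda$.
\item For every partition $\pi$ and $t\in\pi$,
\[
\bar Y_t(\lambda)\le V_t(\lambda)\le\hat V^\pi_t(\lambda)\le\bar Y_t\big(\lambda+\kappa|\pi|/c_0\big).
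\]
\item If $\lambda\notin E$ then $\bar Y(\lambda)$ is the unique solution of \eqref{eq:dp}, and for $t\in\mathbb D$
\begin{equation}\label{eq:conv}
\bar Y_t(\lambda)=V_t(\lambda)=\lim_{|\pi|\to0,\ \pi\ni t}\hat V^\pi_t(\lambda)\quad\text{in }L^1.
\end{equation}
\item If all the $\rho^i$ are continuous, \eqref{eq:conv} holds for every $\lambda>0$ and $t\in[0,T]$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) A solution is a subsolution, which gives the upper bound. Let $Y'=\bar Y(\mu)$ and $2\eps=(\lambda-\mu)c_0$, and let $d\ge0$ be the least constant with $Y'^j\le Y^j+d$ for all $j$. Fix $i$ and $t$, and put
\[
\tau=\inf\{s\ge t:Y^i_s>H^i_s-\eps\}\wedge T.
\]
On $\{\tau<T\}$ there is $j\ne i$ with $Y^i_\tau\ge\lambda c_{ij}(\tau)+Y^j_\tau-\eps$, so
\[
Y'^i_\tau\le\mu c_{ij}(\tau)+Y^j_\tau+d\le Y^i_\tau+d-\eps.
\]
On $\{\tau=T\}$ we have $Y'^i_\tau\le Y^i_\tau$. By \eqref{eq:dp},
\[
Y'^i_t\le\varrho^i_{t,\tau}(Y'^i_\tau)\le\varrho^i_{t,\tau}(Y^i_\tau)+(d-\eps)^+=Y^i_t+(d-\eps)^+.
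\]
Hence $d\le(d-\eps)^+$, and $d=0$.

(b) For any strategy, backward induction using the first two lines of \eqref{eq:dp} gives $\bar Y^{\beta_{k-1}}_{\tau_k}\le J_k$. This proves the first inequality. The second holds because $\hat V^\pi$ is the risk of the strategy which selects a minimiser in \eqref{eq:discrete}.

For the third, put $U^i_t=\varrho^i_{t,t_{k+1}}(\hat V^{\pi,i}_{t_{k+1}})$ for $t\in[t_k,t_{k+1})$ and $U_T=\Gamma^\lambda$. Since $\hat V^\pi\le U$ on $\pi$, the last condition of \eqref{eq:sub} holds for $U$. The triangle inequality gives $\hat V^{\pi,i}\le\lambda c_{ij}+\hat V^{\pi,j}$ on $\pi$. By Assumption~\ref{ass}, for $i\ne j$,
\[
U^i_t\le\lambda c_{ij}(t)+\kappa|\pi|+U^j_t\le\big(\lambda+\kappa|\pi|/c_0\big)c_{ij}(t)+U^j_t.
\]
So $U$ is a subsolution for $\lambda+\kappa|\pi|/c_0$.

(c) For $\lambda\notin E$ and $t\in\mathbb D$ we have $\bar Y_t(\mu)\to\bar Y_t(\lambda)$ in $L^1$ as $\mu\to\lambda$. Now use (a), right-continuity in $t$, and (b).

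(d) By continuity, $\lim_{\mu\downarrow\lambda}\bar Y(\mu)$ is a subsolution for $\lambda$, so it equals $\bar Y(\lambda)$. Now use (b).
\end{proof}

\subsection{Relation to systems of RBSDEs}

\begin{defn}
A predictable process $f$ with $|f|\le K$ is a \emph{driver for mode $i$ along} a local $\rho$-martingale $M$ if $M-\int_0^\cdot f\,ds+G^i$ is a local $\rho^i$-martingale. A triple $(Y,M,A)$ solves the system of RBSDEs if $Y$ is bounded, c\`adl\`ag and adapted, each $M^i$ is a c\`adl\`ag local $\rho$-martingale with $M^i_0=0$, each $A^i$ is a clock and, for some drivers $f^i$ for mode $i$ along $M^i$,
\begin{equation}\label{eq:rbsde}
\begin{cases}
Y^i_t=\Gamma^\lambda_i+\int_t^Tf^i_s\,ds-(M^i_T-M^i_t)-(A^i_T-A^i_t),\\[2pt]
Y^i_t\le H^i_t=\min_{j\ne i}\big(\lambda c_{ij}(t)+Y^j_t\big),\\[2pt]
\int_0^T(H^i_t-Y^i_t)\,dA^i_t=0.
\end{cases}
\end{equation}
\end{defn}

\begin{rem}
In discrete time the condition on $f$ would read $\rho_t(g_i(t)+\Delta M_{t+1}-f_t)=0$. That is, $f_t=\rho_t(g_i(t)+\Delta M_{t+1})$, which is the driver of \cite{MMP}. For adapted costs, \eqref{eq:rep} shows that $g_i$ is a driver along every $M$.
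\end{rem}

\begin{thm}\label{thm:rbsde}
Let Assumption~\ref{ass} hold and let $\lambda>0$.
\begin{enumerate}[(a)]
\item The system \eqref{eq:rbsde} has a solution with $Y=\bar Y(\lambda)$ and $dA^i\le\kappa\,dt$. For adapted costs we can take $f^i=g_i$.
\item If all the $\rho^i$ are continuous, then the component $Y$ of any solution solves \eqref{eq:dp}. In particular $Y\le V(\lambda)$, with equality when $\lambda\notin E$.
\item If $\rho$ and all the $\rho^i$ are strongly sensitive, then $Y$ determines $M$ and $A$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Existence:} Take $Y=\bar Y(\lambda)$, fix $i$, and put
\[
X=Y^i+G^i,\qquad\Delta=H^i-Y^i,\qquad\Lambda_t=\kappa\int_0^t\one_{\{\Delta_s=0\}}\,ds.
\]
We claim that $X-\Lambda$ is a local $\rho^i$-supermartingale. For $\eps>0$ let $\tau_0=0$ and
\[
\sigma_k=\inf\{t\ge\tau_k:\Delta_t>2\eps\}\wedge T,\qquad\tau_{k+1}=\inf\{t\ge\sigma_k:\Delta_t<\eps\}\wedge T.
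\]
Since $\Delta$ is c\`adl\`ag, almost surely $\tau_k=T$ for large $k$. On $[\sigma_k,\tau_{k+1}]$ the process $X$ agrees with the martingale $\rho^i_\cdot(X_{\tau_{k+1}})$, by \eqref{eq:dp}. On $[\tau_k,\sigma_k]$ we use the supermartingale $X_t-\kappa t$. By Lemma~\ref{lem:paste}, $X-\Lambda^\eps$ is a local $\rho^i$-supermartingale, where $\Lambda^\eps$ grows at rate $\kappa$ on $\bigcup_k[\tau_k,\sigma_k)$ and is constant elsewhere. Within $[0,T)$ this union lies between $\{\Delta=0\}$ and $\{\Delta\le2\eps\}$. So $\Lambda^\eps\to\Lambda$ uniformly on each path, and Lemma~\ref{lem:closed} proves the claim.

Theorem~\ref{thm:DM}(a) now gives a clock $A^i$ with $dA^i\le d\Lambda$ such that $U+G^i$ is a local $\rho^i$-martingale, where $U=Y^i-A^i$. In particular the last line of \eqref{eq:rbsde} holds.

To find the driver, let $\theta$ be a localising time and $\tilde U=(U+G^i)^\theta-G^i$, which equals $U$ on $[0,\theta]$. Then $\tilde U_s=\varrho^i_{s,t}(\tilde U_t)$, so $|\rho_s(\tilde U_t)-\tilde U_s|\le K(t-s)$. By Lemma~\ref{lem:det}, $U_t+Kt$ is a local $\rho$-submartingale and $U_t-Kt$ is a local $\rho$-supermartingale. By Theorem~\ref{thm:DM}(a) again, $U_t+Kt$ has a $2K$-Lipschitz compensator, which we write as $\int(K-f^i)\,ds$. Then $M^i=U-U_0+\int f^i\,ds$ is a local $\rho$-martingale, $f^i$ is a driver along it, and \eqref{eq:rbsde} holds. For adapted costs $U+\int g_i\,ds$ is already a local $\rho$-martingale by \eqref{eq:rep}, so we can take $f^i=g_i$.

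\emph{Uniqueness:} For any solution, $A^i$ is a compensator of the bounded process $X=Y^i+G^i$ under $\rho^i$. So $X$ is a local $\rho^i$-submartingale. If $Y^i\le H^i-\eps$ on $[\sigma,\tau)$, then $A^i$ is constant there and $X^\tau-X^\sigma$ is a local $\rho^i$-martingale. If $\rho^i$ is continuous the word ``local'' can be dropped from both statements (see the appendix), which gives \eqref{eq:dp}. The rest of (b) follows from Theorem~\ref{thm:dp}.

For (c), apply Theorem~\ref{thm:DM}(c) first to $X$ under $\rho^i$, which determines $A^i$. Then apply it to $Y^i_t-A^i_t+Kt$ under $\rho$, which determines $\int f^i\,ds$ and hence $M^i$.
\end{proof}

\subsection{The special case of coherent risk mappings}

For coherent mappings, a scaling argument in the manner of \cite{HJ} removes the exceptional set and gives a rate for the scheme of \cite{MMP}.

\begin{cor}\label{cor:coh}
Let Assumption~\ref{ass} hold with adapted costs, and let $\rho$ be positively homogeneous or concave. Then for every $\lambda>0$ the equations \eqref{eq:dp} have a unique solution, which is a version of $V(\lambda)$, and
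\[
0\le\hat V^\pi_t-V_t\le\frac{2\kappa(\gamma+KT)}{\lambda c_0}\,|\pi|\qquad(t\in\pi).
\]
\end{cor}

\begin{proof}
Let $\mu>\lambda$ and $\alpha=\lambda/\mu$. Since $\rho_s(\alpha W)\ge\alpha\rho_s(W)$ and $|g_i|\le K$,
\[
\varrho^i_{s,t}(\alpha W)\ge\alpha\varrho^i_{s,t}(W)-(1-\alpha)K(t-s).
\]
Hence $\alpha\bar Y_t(\mu)-(1-\alpha)(\gamma+K(T-t))$ is a subsolution for $\lambda$, and
\[
0\le\bar Y(\mu)-\bar Y(\lambda)\le2(\gamma+KT)(1-\lambda/\mu).
\]
Now apply Theorem~\ref{thm:dp}(a) and (b).
\end{proof}

\begin{rem}
The results extend to the time set $[0,\infty]$, with paths c\`adl\`ag on that set, if the bound $K(t-s)$ in Assumption~\ref{ass}(i) and (ii) is replaced by $\int_s^tk(r)\,dr$ for a positive integrable function $k$. Indeed the time change $t\mapsto\int_0^tk(r)\,dr$ reduces this case to a finite horizon. This is the analogue of the summability assumption in \cite{MMP}.
\end{rem}

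\section{Example: An exceptional level of switching costs}\label{sec:ex1}

We show that \eqref{eq:rbsde} can have a continuum of solutions, with true martingales, when $\rho$ is convex, continuous and strongly sensitive.

Let $\mathbb G$ be the usual filtration of a Poisson process $N$ of rate $1$. Consider bounded predictable processes $q$ with $1\le q_t\le2^{N_{t-}}$, and let $\EE^q$ refer to the equivalent measure under which $N$ has intensity $q$. Define
\[
\rho_\tau(W)=\esssup_q\,\EE^q\Big[W-\int_\tau^T(q_s-1)\,ds\,\Big|\,\G_\tau\Big].
\]
The intensities can be pasted at stopping times and the penalty is additive, so the usual argument (see \cite{BN}) shows that $\rho$ is a convex dynamic risk mapping.

On $\{N_T\le n\}$ all the densities, conditional or not, lie between $e^{-2^nT}$ and $2^{n^2}$. For $W\le Z$ the lower bound gives
\[
\rho_0(Z)\ge\rho_0(W)+e^{-2^nT}\,\EE\big[(Z-W)\one_{\{N_T\le n\}}\big],
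\]
so $\rho$ is strongly sensitive. If $|W|,|Z|\le C$, only those $q$ with conditional expected penalty at most $2C$ matter, and for them $\EE^q[N_T|\G_\tau]\le N_\tau+T+2C$. Hence
\[
|\rho_\tau(W)-\rho_\tau(Z)|\le2^{n^2}\EE\big[|W-Z|\,\big|\,\G_\tau\big]+2C(N_\tau+T+2C)/n,
\]
so $\rho$ is continuous. Finally, $\rho_\cdot(W)$ is an ordinary supermartingale. If $\tau_n\downarrow\tau$ then $\rho_{\tau_n}(W)$ has a $\G_\tau$-measurable limit, which equals $\rho_\tau(W)$ by continuity and recursivity. So $\rho$ is regular.

A bounded process with $dM=U\,dN-b\,dt$, where $U$ is bounded and predictable, is a $\rho$-martingale if
\[
b=\max_{1\le q\le2^n}\big(qU-(q-1)\big)=U+(2^n-1)(U-1)^+,\qquad n=N_{t-}.
\]
Indeed $M-\int(q-1)\,ds$ is then a supermartingale under every $q$, and a martingale up to any given jump of $N$ under the maximiser. Thus $M$ is a local $\rho$-martingale, and a true one by continuity.

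Take two modes, and call mode $i$ \emph{matched} when $i$ and $N$ have the same parity. The running cost is $0$ when matched and $3$ otherwise, and the terminal cost is $0$ when matched and $1$ otherwise. Let $c_{12}=c_{21}=1$ and $\lambda=1$.

Let $\zeta_n=\sum_{k\ge n}2^{-k}e_k$, with independent standard exponential variables $e_k$. For $a\in[0,1]$ put $v_n(t)=a\,\EE[(T-t-\zeta_n)^+]$. Conditioning on $e_n$ shows that $d_n=v_{n+1}-v_n$ satisfies
\[
2^nd_n=-v_n'\in[0,1].
\]
Set $Y^i_t=T-t+v_{N_t}(t)+\one_{\{i\text{ is unmatched at }t\}}$, and write $n=N_{t-}$.
\begin{itemize}
\item In the matched mode $U=1+d_n$, so $b=1+2^nd_n$. This is minus the drift of $Y^i$, and we take $dA^i=0$.
\item In the unmatched mode $Y^i=H^i$ and $b=U=d_n-1$. The drift of $Y^i+\int g_i\,ds$ is $2-2^nd_n$, and we take $dA^i=(1+d_n-2^nd_n)\,dt\ge0$.
\end{itemize}
Then $M^i=Y^i-Y^i_0+\int g_i\,ds-A^i$ is a $\rho$-martingale. So every $a\in[0,1]$ gives a solution of \eqref{eq:rbsde} and of \eqref{eq:dp}, and these solutions are distinct because $\PP(\zeta_0<T)>0$.

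By Theorem~\ref{thm:dp}, the initial value in the matched mode is at most $T$ for $\lambda<1$ and at least $T+\EE[(T-\zeta_0)^+]$ for $\lambda=1$. The optimal risk thus jumps at the level where the cost of a switch equals the penalty for provoking one.

\section{Example: Local martingales cannot be avoided}\label{sec:ex2}

On the same filtration let $\rho_\tau(W)$ be the conditional essential supremum, that is, the least $\G_\tau$-measurable upper bound of $W$. This mapping is coherent. If $\tau_n\downarrow\tau$ then $\rho_{\tau_n}(W)\uparrow\rho_\tau(W)$, so it is regular as above. Its martingales are non-increasing.

Let $X=\int_0^\cdot g\,ds$ fall at unit speed until the next jump of $N$, rise at unit speed until it returns to $0$, and then repeat. Given $\G_\sigma$, there is positive probability that every subinterval of $[\sigma,T]$ of length $\eps$ contains a jump. On that event $X\ge X_\sigma-\eps$ throughout $[\sigma,T]$. Hence $X$ is a $\rho$-submartingale. Since $X_t-t$ is non-increasing, $X$ has a compensator by Theorem~\ref{thm:DM}(a).

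However, $X-A$ is not a true $\rho$-martingale for any clock $A$. If it were, it would be non-increasing, so $dA\ge g^+dt$. Since $|g|=1$ and $X_T\le0$, this gives
\[
X_T-A_T\le-\int_0^Tg^-\,ds\le-T/2,
\]
which contradicts $\rho_0(X_T-A_T)=0$.

Now take adapted costs $g_1=g$ and $g_2=0$, with $\Gamma=(1,0)$ and $\lambda=c_{12}=c_{21}=1$. The constant $Y=(1,0)$ solves \eqref{eq:dp}, and it is the only solution by Corollary~\ref{cor:coh}. A solution of \eqref{eq:rbsde} with $f^i=g_i$ and true martingales would satisfy \eqref{eq:dp}, and so would have $M^1=X-A^1$. No such solution exists.

\appendix
\section{Properties of dynamic risk mappings}

Let $\rho$ be a dynamic risk mapping. If $|W-W'|\le Z$ with $Z\in L^\infty_\tau$, then monotonicity and translation invariance give $|\rho_\tau(W)-\rho_\tau(W')|\le Z$. Taking $Z$ constant shows that sub- and supermartingales are preserved by uniform limits. Taking $Z$ to be a multiple of $\one_{F^c}$ gives \emph{locality}: if $W=W'$ on $F\in\G_\tau$, then $\rho_\tau(W)=\rho_\tau(W')$ on $F$.

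For $\sigma\le\tau$ the variable $\one_{\{\sigma=\tau\}}\rho_\tau(W)$ is $\G_\sigma$-measurable, so locality gives $\rho_\sigma(W)=\rho_\tau(W)$ on $\{\sigma=\tau\}$. Comparing with $\sigma\wedge\tau$ extends this to all $\sigma$ and $\tau$. Thus $\rho_\cdot(W)$ is a system, and a $\rho$-martingale.

The next two lemmas hold equally for supermartingales and for martingales.

\begin{lem}\label{lem:paste}
Let $S^1,\dots,S^p$ be $\rho$-submartingales, let $\tau_0\le\dots\le\tau_N$ be stopping times, and let $\beta_j$ be $\G_{\tau_j}$-measurable indices. Then
\[
Z_\tau=\sum_{j<N}\big(S^{\beta_j}_{\tau_{j+1}\wedge\tau}-S^{\beta_j}_{\tau_j\wedge\tau}\big)
\]
is a $\rho$-submartingale. In particular, stopping preserves $\rho$-submartingales.
\end{lem}

\begin{proof}
Since zero is a $\rho$-martingale, we may assume $\tau_0=0$ and $\tau_N=T$. Given $\sigma\le\tau$, put $\sigma_j=(\tau_j\vee\sigma)\wedge\tau$. On $\{\sigma_j<\sigma_{j+1}\}$ we have $\tau_j\le\sigma_j<\sigma_{j+1}\le\tau_{j+1}$. So the event $\{\sigma_j<\sigma_{j+1},\ \beta_j=k\}$ belongs to $\G_{\sigma_j}$, and on it $Z$ and $S^k$ have the same increment over $[\sigma_j,\sigma_{j+1}]$. Locality and translation invariance give $Z_{\sigma_j}\le\rho_{\sigma_j}(Z_{\sigma_{j+1}})$. Composing these inequalities gives $Z_\sigma\le\rho_\sigma(Z_\tau)$.
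\end{proof}

If $\PP(\theta'_k<T)\le2^{-k}$, then the stopping times $\theta_q=\inf_{k\ge q}\theta'_k$ increase and almost surely equal $T$ for large $q$. Every local $\rho$-submartingale $X$ therefore has a localising sequence of this kind. If $X$ is bounded and $\rho$ is continuous, letting $q\to\infty$ in $X_{\sigma\wedge\theta_q}\le\rho_\sigma(X_{\tau\wedge\theta_q})$ shows that $X$ is a $\rho$-submartingale.

\begin{lem}\label{lem:closed}
A system $X$ is a local $\rho$-submartingale if, for every $\eps>0$, there are $\theta$ with $\PP(\theta<T)\le\eps$ and a $\rho$-submartingale $S$ with $|X_\tau-S_\tau|\le\eps$ for all $\tau\le\theta$. In particular this holds if $X+B^n$ are local $\rho$-submartingales, where the $B^n$ are continuous, adapted, null at $0$ and tend to zero uniformly in probability.
\end{lem}

\begin{proof}
Take $\theta'_k$ and $S^k$ for $\eps=2^{-k}$, and form $\theta_q$ as above. Then $X^{\theta_q}$ is the uniform limit of the submartingales $(S^k)^{\theta_q}$, $k\ge q$. For the last statement, stop $X+B^n$ at a localising time or when $|B^n|$ first reaches $\eps$.
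\end{proof}

\begin{lem}\label{lem:det}
Let $\rho$ be regular, and let $X_t\in L^\infty_t$ satisfy $X_s\le\rho_s(X_t)\le X_s+C(t-s)$ for deterministic $s\le t$. Then $X$ has a c\`adl\`ag version which is a $\rho$-submartingale, and $X_t-Ct$ is a $\rho$-supermartingale.
\end{lem}

\begin{proof}
On a uniform partition with mesh $h$, put $a_k=\rho_{t_k}(X_{t_{k+1}})-X_{t_k}\in[0,Ch]$. Let $B$ be the clock with slope $a_k/h$ on $[t_k,t_{k+1}]$. Let $S$ be the c\`adl\`ag $\rho$-martingale which starts from $X_0$ and follows the increments of $\rho_\cdot(X_{t_{k+1}})$ on that interval. For $t\in[t_k,t_{k+1}]$,
\[
S_t+B_t=\rho_t(X_{t_{k+1}})-a_k(t_{k+1}-t)/h,
\]
which is within $Ch$ of $X_t$. As $h\to0$ the c\`adl\`ag processes $S+B$ therefore converge uniformly to a version of $X$. Each $S+B$ is a $\rho$-submartingale and each $S_t+B_t-Ct$ is a $\rho$-supermartingale, and these properties pass to the limit.
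\end{proof}

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous. Stopping times and tightness. \emph{Ann. Probab.} 6 (1978), 335--340.
\bibitem{BSS} G. Barles, H. M. Soner and P. E. Souganidis. Front propagation and phase field theory. \emph{SIAM J. Control Optim.} 31 (1993), 439--469.
\bibitem{BSV} M. Beiglb\"ock, W. Schachermayer and B. Veliyev. A short proof of the Doob--Meyer theorem. \emph{Stochastic Process. Appl.} 122 (2012), 1204--1209.
\bibitem{BN} J. Bion-Nadal. Time consistent dynamic risk processes. \emph{Stochastic Process. Appl.} 119 (2009), 633--654.
\bibitem{BPT} B. Bouchard, D. Possama\"i and X. Tan. A general Doob--Meyer--Mertens decomposition for $g$-supermartingale systems. arXiv:1505.00597.
\bibitem{Cohen} S. N. Cohen. Representing filtration consistent nonlinear expectations as $g$-expectations in general probability spaces. arXiv:1102.5287.
\bibitem{CHMP} F. Coquet, Y. Hu, J. M\'emin and S. Peng. Filtration-consistent nonlinear expectations and related $g$-expectations. \emph{Probab. Theory Related Fields} 123 (2002), 1--27.
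\bibitem{HZ} S. Hamad\`ene and J. Zhang. Switching problem and related system of reflected backward SDEs. \emph{Stochastic Process. Appl.} 120 (2010), 403--426.
\bibitem{Han} J. Hannan. Approximation to Bayes risk in repeated play. In \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957, 97--139.
\bibitem{HJ} B. Hanouzet and J.-L. Joly. Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite. \emph{C. R. Acad. Sci. Paris} 286 (1978), 735--738.
\bibitem{HMPY} Y. Hu, J. Ma, S. Peng and S. Yao. Representation theorems for quadratic $\mathcal F$-consistent nonlinear expectations. arXiv:0704.1796.
\bibitem{HT} Y. Hu and S. Tang. Multi-dimensional BSDE with oblique reflection and optimal switching. arXiv:0706.4365.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71 (2005), 291--307.
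\bibitem{LS} H. Lewy and G. Stampacchia. On the smoothness of superharmonics which solve a minimum problem. \emph{J. Analyse Math.} 23 (1970), 227--236.
\bibitem{MMP} R. Martyr, J. Moriarty and M. Perninge. Discrete-time risk-aware optimal switching with non-adapted costs. arXiv:1910.04047.
\bibitem{Peng} S. Peng. Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. \emph{Probab. Theory Related Fields} 113 (1999), 473--499.
\bibitem{Rao} K. M. Rao. On decomposition theorems of Meyer. \emph{Math. Scand.} 24 (1969), 66--78.
\bibitem{Top} M. Topolewski. Systems of BSDEs with oblique reflection and related optimal switching problems. arXiv:1712.05391.
\bibitem{Z23} S. Zheng. On $g$-expectations and filtration-consistent nonlinear expectations. arXiv:2302.07793.
\bibitem{Z25} S. Zheng. Representation theorems for dynamic convex risk measures. arXiv:2510.20660.
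\bibitem{ZL} S. Zheng and S. Li. Representation for filtration-consistent nonlinear expectations under a general domination condition. arXiv:1502.01620.
\end{thebibliography}

\end{document}
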